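# The memory needed for online adaptive forecasting of a time varying autoregressive process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many bits an online predictor must keep between two observations in order to forecast a stable Time Varying Autoregressive process (TVAR) of order $d$ at the minimax quadratic rate $T^{-2\beta/(2\beta+1)}$. The predictor may be randomized. It may read the time, the new observation and its $d$ regressors, and all other storage is counted. For Gaussian innovations and any Hölder exponent $\beta>0$, the answer is $\kappa(\beta)\log_2T+O(\log\log T)$ bits, where
$$\kappa(\beta)=\frac{\beta+d\sum_{0\le i<\beta}(\beta-i)}{2\beta+1}.$$
To this precision, adaptation is free. One predictor with $\kappa(B)\log_2T+O(\log\log T)$ bits, and a bounded number of operations per observation, attains the rate for all $\beta\le B$ simultaneously. This predictor requires sub-Gaussian innovations and known bounds on the stability margin and on the noise.

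## 1 Introduction

A recursive predictor suits a long data stream because it replaces the past by a small summary. When the dynamics drift, the speed at which this summary forgets must match the smoothness of the drift, which is rarely known. Sánchez Pérez and Roueff [17] handle this by aggregating at least of order $\log T$ copies of the normalized least mean squares (LMS) estimator studied in [13]. We ask how small the summary can be, and whether ignorance of the smoothness forces it to be larger.

**Definition 1 (TVAR process)** *Set $X_t=0$ for $t\le0$ and $\underline X_t=(X_t,\dots,X_{t-d+1})'$. For $1\le t\le T$, let*
$$X_t=\theta_t'\underline X_{t-1}+\sigma_t\xi_t,\qquad \theta_t=\theta\Big(\frac{t-1}T\Big),\quad \sigma_t=\sigma\Big(\frac tT\Big).$$
*The $\xi_t$ are i.i.d., centered, of unit variance, and satisfy $\mathbb Ee^{x\xi_t}\le e^{\nu^2x^2/2}$ for all real $x$.*

Fix $\delta\in(0,1)$ and $0<\sigma_-\le\sigma_+$. We use the parameter class of [17], denoted here by $\mathcal C(\beta,L)$. It consists of the pairs $(\theta,\sigma)$ on $[0,1]$ such that:

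- $1-\sum_j\theta^{[j]}(u)z^j\neq0$ for all $u$ and all $|z|<1/\delta$, where the $\theta^{[j]}$ are the coordinates of $\theta$;
- $|\theta|\le L$, and the derivative of $\theta$ of order $\lceil\beta\rceil-1$ is Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$;
- $\sigma$ takes values in $[\sigma_-,\sigma_+]$, with no smoothness required.

Here $|\cdot|$ is the Euclidean norm. A predictor is judged by its excess risk
$$R_T=\frac1T\sum_{t=1}^T\big(\mathbb E(\hat X_t-X_t)^2-\sigma_t^2\big)=\frac1T\sum_{t=1}^T\mathbb E(\hat X_t-\theta_t'\underline X_{t-1})^2 .$$
We call $(\hat X_t-\theta_t'\underline X_{t-1})^2$ the loss at time $t$. For regular innovation laws such as the Gaussian, the minimax rate is $T^{-2\beta/(2\beta+1)}$. It is reached adaptively in [9, 15] by aggregating a number of estimators that grows with $T$.

**Definition 2 (Finite-state predictor)** *A predictor has $S$ states, or $\log_2S$ bits, if*
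$$\hat X_t=f_t(M_{t-1},\underline X_{t-1}),\qquad M_t=F_t(M_{t-1},X_t,\underline X_{t-1},U_t)\in\{1,\dots,S\}.$$
*The $U_t$ are i.i.d. and independent of the data, and $M_0$ is a function of $U_0$. The maps $f_t,F_t$ are measurable and may depend on $t$ and $T$.*

Theorem 1 gives a predictor with $T^{\kappa(B)}(\log T)^{O(1)}$ states that attains the minimax rate for all $\beta\le B$ and all $L$, given $\delta$, $\sigma_\pm$ and $\nu$. Theorem 2 shows that, with Gaussian innovations, a constant times $T^{\kappa(B)}$ states are necessary even when $\beta=B$ is known.

The exponent has a simple reading. Each coordinate of the $i$-th derivative of $\theta$ takes $\frac{\beta-i}{2\beta+1}\log_2T$ bits. Averaging the noise takes one further register of $\frac\beta{2\beta+1}\log_2T$ bits, whatever $d$ is. In the range $\beta\le1$ considered in [17], $\kappa(\beta)=(d+1)\beta/(2\beta+1)$.

Inference with time-dependent finite-state rules goes back to Cover [7]; see [3] for a survey of finite-memory statistics. Time-invariant rules are studied in [10] for estimating a fixed probability and in [8] for competing with a constant forecast. The closest lower bounds concern testing the bias of a coin [4, 5], where the number of bits is determined up to a constant factor. The problem in [14] is different, since a whole regression function must be retained. For adversarial data, [11] reduces the number of experts to order $\log\log T$, with some loss in the regret. Here we obtain the leading constant of the memory, for dependent data with a moving parameter, with no loss in the rate.

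Two standard facts will be used. First, the companion matrices with spectral radius at most $\delta$ form a compact set, and their entries are bounded by $2^d-1$. Some fixed power of all of them therefore has norm at most $1/4$. For large $T$, equicontinuity of $\theta$ bounds the product of that many consecutive companion matrices by $1/2$. Hence, as in [9, Proposition 1],
$$X_t=\sum_{0\le j<t}a_t(j)\xi_{t-j},\qquad |a_t(j)|\le Ce^{-cj},\tag{1}$$
with constants depending only on $d,\delta,\sigma_+$. Second, given the data up to time $t-d\ge0$, the vector $\underline X_t$ is an affine function of the last $d$ variables $\sigma_r\xi_r$, through a bounded unit triangular matrix. Hence
$$\operatorname{Cov}(\underline X_t\mid X_r,\ r\le t-d)\ge c\,\mathrm{Id}.\tag{2}$$

## 2 Finite-state LMS estimators

Fix $B>0$ and $k=\lceil B\rceil-1$, and let $(\theta,\sigma)\in\mathcal C(\beta,L)$ with $\beta\le B$. In Sections 2 and 3, constants depend only on $d,B,\delta,\sigma_\pm,\nu$. We take $T$ larger than a threshold that may also depend on $\beta$ and $L$.

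Let $\lambda$, $n_{\max}$ and $\rho$ be the largest powers of two not exceeding $(\log T)^2$, $T^{2B/(2B+1)}$ and $T^{1/(6B+3)}$ respectively. Then $n_{\max}\rho^3\le T$. Time intervals are sets of consecutive integers, and an *$m$-interval* is one of the form $\{jm+1,\dots,(j+1)m\}$.

The estimator has a *level* $n$, a power of two in $[\lambda^2,n_{\max}]$, which acts as an inverse step size. At level $n$, the $n$-intervals are called *blocks* and the $\lambda^2n$-intervals are called *epochs*.

During a block $b$ with first time $s$, we hold a fixed $\mathbb R^d$-valued polynomial $P$ of degree at most $k$. It belongs to the convex set
$$\mathcal K_s=\{P:\ |P(s)|_\infty\le2^d,\ \ |P^{(i)}(s)|_\infty\le\lambda T^{-i}\text{ for }1\le i\le k\}.$$
We predict $\hat X_t=P(t)'\underline X_{t-1}$. Let $g_t\in\mathbb Z^d$ be obtained from $\underline X_{t-1}(X_t-\hat X_t)$ by independent unbiased random rounding of each coordinate to a neighbouring integer.

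Summing the $g_t$ would take $d$ large registers. We compress them into one by random signs, in the manner of [1]. The *scales* of level $n$ are those numbers $m_j=n/(\lambda\rho^j)$, $j\ge0$, that are at least $\lambda$. Their number is bounded in terms of $B$. For each scale $m$, draw an independent uniform vector in $\{-1,1\}^d$ on every $m$-interval, and let $w_t^m$ be its value at time $t$. Put
$$z_t=w_t^{m_0},\qquad v_t=\sum_jw_t^{m_j},\qquad y_t=\sum_{r=s}^tv_r'g_r,\qquad y_{s-1}=0 .$$
Note that $\mathbb Ez_tv_t'=\mathrm{Id}$. The integer $y_t$ is the only large working register.

For an interval $I\subset b$, define $Y(I)=\sum_{t\in I}z_tv_t'g_t$ and
$$\tilde Y_m(I)=\frac{\sqrt m}\lambda\sum_{t\in I}z_t\Big(\Big\lfloor\frac{\lambda y_t}{\sqrt m}\Big\rfloor-\Big\lfloor\frac{\lambda y_{t-1}}{\sqrt m}\Big\rfloor\Big).$$
The sum telescopes on each of the at most $\lambda$ pieces of $I$ cut out by the $m_0$-intervals. Therefore
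$$|\tilde Y_m(I)-Y(I)|_\infty\le\sqrt m.\tag{3}$$
For a power of two $m\in[\lambda,n]$, the *$m$-meter* holds the value of $\tilde Y_m$ on the elapsed part of the current $m$-interval.

The update uses the norm of fading-memory polynomial filters [12],
$$\|p\|_s^2=\int_0^\infty|p(s-Rnx)|^2e^{-x}\,dx,$$
where $R$ is a large constant. Let $K_s$ be the scalar polynomial of degree at most $k$ that represents evaluation at $s$ in this inner product. Expansion in Laguerre polynomials gives $K_s(s)=\|K_s\|_s^2=k+1$. At the end of the block we form
$$P+\frac1{c_0Rn}K_s\,\tilde Y_n(b),\tag{4}$$
with $c_0$ as in Lemma 1(a) below, and project it on $\mathcal K_{s+n}$ for the norm $\|\cdot\|_{s+n}$. If $n_+\in\{n,2n\}$ is the level of the next block, we then round each coordinate of $n_+^iP^{(i)}(s+n)$, $0\le i\le k$, towards zero to a multiple of $n_+^{-1/2}$.

For the analysis, extend $\theta$ beyond $1$ by its Taylor polynomial and $\sigma$ by a constant. Continue the process up to the first multiple $T_1\ge T$ of $\lambda^2n_{\max}$. Since $T_1/T\to1$, (1) and (2) remain valid.

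Let $e_t=P(t)-\theta_t$, so that $|e_t|\le C$. Then $g_t=-\underline X_{t-1}\underline X_{t-1}'e_t+\zeta_t$, where $\zeta_t$ is $\sigma_t\xi_t\underline X_{t-1}$ plus the rounding error. Accordingly $Y=W-Z$, where
$$W(I)=\sum_{t\in I}z_tv_t'\zeta_t,\qquad Z(I)=\sum_{t\in I}z_tv_t'\underline X_{t-1}\underline X_{t-1}'e_t .$$
We also write $\Gamma(I)=\sum_{t\in I}\underline X_{t-1}\underline X_{t-1}'$. An event is *overwhelming* if it fails with probability $O(T^{-p})$ for every $p$, uniformly over the class.

**Lemma 1** *Consider an epoch with fresh signs and roundings, whose initial polynomial depends only on earlier data and earlier randomness. The following event is overwhelming.*

*(a) $c_0|I|\,\mathrm{Id}\le\Gamma(I)\le C|I|\,\mathrm{Id}$ for every interval $I\subset[1,T_1]$ with $|I|\ge\lambda$.*

*(b) $|W(I)|^2\le C\lambda\max(|I|,\lambda)$ for every interval $I$ of the epoch. Moreover $\sum_I|W(I)|^2\le C\lambda^2m$ whenever the sum runs over $\lambda^2$ consecutive $m$-intervals of the epoch, with $m\ge\lambda$.*

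*(c) $\big\|\sum_{t\in b}(z_tv_t'-\mathrm{Id})\underline X_{t-1}\underline X_{t-1}'\big\|\le n/R$ for every block $b$ of the epoch.*

*Proof.* There are polynomially many inequalities. It suffices to show that each fails with probability at most $Ce^{-c\lambda}$, where for (c) the constant $c$ may depend on $R$.

(a) For a unit vector $u$, (1) gives $u'\Gamma(I)u=\xi'H\xi$ with $\|H\|\le C$ and $\operatorname{rank}H\le|I|$. By (1) and (2), its mean lies between $c|I|$ and $C|I|$. The Hanson–Wright inequality [16] bounds the probability of a deviation $x$ by $2\exp(-c\min(x^2/\|H\|_F^2,x/\|H\|))$. Take for $x$ a small multiple of $|I|$. Finitely many $u$ control all the entries of $\Gamma(I)$ by polarization.

(b) Given the signs and the past, $\mathbb Ee^{u'\zeta_t}\le\exp(C|u|^2(1+|\underline X_{t-1}|^2))$ for every $u\in\mathbb R^d$. Let $I_1,\dots,I_p$ be disjoint intervals of length at most $m$, where $m\ge\lambda$, and let $\sum_i|u_i|^2=1$. The exponential supermartingale gives
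$$\mathbb P\Big(\sum_iu_i'W(I_i)>x\sqrt m\ \text{ and (a) holds}\Big)\le e^{-cx^2}.$$
Use a $1/2$-net of the unit sphere with at most $5^{dp}$ points. On (a), this yields $\sum_i|W(I_i)|^2\le Cm(p+\lambda)$ outside an event of probability $e^{-\lambda}$. Take $p=1$ and $p=\lambda^2$.

(c) Condition on data satisfying (a). Scale $m_0$ contributes $\sum_I(z_Iz_I'-\mathrm{Id})\Gamma(I)$, summed over the $m_0$-intervals of the block. Scale $m_j$, $j\ge1$, contributes $\sum_Iz_I(w_I^{m_j})'\Gamma(I)$, summed over its $m_j$-intervals. In the second case condition also on $z$. Each sum then has $n/m_j\ge\lambda$ independent centered terms of norm at most $Cm_j$, and Hoeffding's inequality applies. ∎

On (a), every interval $I$ within a block satisfies
$$|Z(I)|\le C\max(|I|,\lambda)\max_I|e_t|,\qquad\sum_{t\in I}(e_t'\underline X_{t-1})^2\le C\max(|I|,\lambda)\max_I|e_t|^2.\tag{5}$$

Let $n_*$ be the largest power of two $n\le n_{\max}$ such that $L(2n/T)^\beta\le n^{-1/2}$. This is the level we would use if $\beta$ and $L$ were known. It satisfies
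$$1/n_*\le C\max(1,L)^{2/(2\beta+1)}T^{-2\beta/(2\beta+1)}.\tag{6}$$
Let $Q_s$ be the Taylor polynomial of degree $\lceil\beta\rceil-1$ of $t\mapsto\theta_t$ at $s$. The derivatives of $\theta$ of order less than $\beta$ are bounded by $CL$, so $Q_s\in\mathcal K_s$. Moreover
$$|\theta_t-Q_s(t)|\le n_*^{-1/2}\quad\text{for real }t\in[s,s+2n_*].\tag{7}$$
For a block $b$ with first time $s$, put $V_b=n\|P-Q_s\|_s^2$.

**Proposition 1** *There are constants $R$ and $C_1$ with the following properties. The zero polynomial at level $\lambda^2$ has $V_b\le C_1\lambda^2$. If an epoch of level $n\le n_*$ starts with $V_b\le C_1\lambda^2$ and satisfies the bounds of Lemma 1, then*
$$\sum_bn\max_{t\in b}|e_t|^2\le C\lambda^2,\tag{8}$$
*where the sum runs over its blocks. The next epoch, whether of level $n$ or $2n$, again starts with $V_b\le C_1\lambda^2$.*

*Proof.* Until $R$ is fixed, constants do not depend on it. By equivalence of norms on polynomials of degree at most $k$, we have $|p(t)|\le C\|p\|_s$ and $|p(t)-p(s)|\le C\|p\|_s/R$ on $[s,s+n]$. Splitting the integral that defines $\|p\|_{s+n}$ at time $s$ gives
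$$\|p\|_{s+n}^2\le\Big(1-\frac1R+\frac C{R^2}\Big)\|p\|_s^2+\frac{|p(s)|^2}R.\tag{9}$$

Let $D=P-Q_s$. By (3), (7) and Lemma 1(a),(c),
$$\tilde Y_n(b)/n=-n^{-1}\Gamma(b)D(s)+r_1+r_2,$$
with $|r_1|\le C\|D\|_s/R$ and $|r_2|\le Cn^{-1/2}+|W(b)|/n$. Put
$$D_1=D+(c_0R)^{-1}K_s\big(-n^{-1}\Gamma(b)D(s)+r_1\big).$$
The reproducing property of $K_s$ and the bound $\Gamma(b)\ge c_0n\,\mathrm{Id}$ yield
$$\|D_1\|_s^2\le\Big(1+\frac C{R^2}\Big)\|D\|_s^2-\frac{2|D(s)|^2}R,\qquad|D_1(s)|^2\le|D(s)|^2+\frac CR\|D\|_s^2 .$$
By (9), $\|D_1\|_{s+n}^2\le(1-\frac1{2R})\|D\|_s^2$ when $R$ is large enough. Fix such an $R$.

By (7), $Q_s$ and $Q_{s+n}$ are both within $n^{-1/2}$ of $\theta_t$ on $[s+n,s+2n]$. Hence $\|Q_s-Q_{s+n}\|_{s+n}\le Cn^{-1/2}$. The projection does not increase the distance to $Q_{s+n}$, and the rounding adds at most $Cn^{-1/2}$. Taking $r_2$ into account, the next block $b^+$, measured at level $n$, satisfies
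$$V_{b^+}\le(1-c)V_b+C\big(1+|W(b)|^2/n\big).$$

At level $\lambda^2$ we have $\|Q_s\|_s\le C$, which fixes $C_1\ge1$. Summing the recursion with Lemma 1(b) gives $\sum_bV_b\le C\lambda^2$. Since $n\max_b|e_t|^2\le C(V_b+1)$, (8) follows. Iterating the recursion over the $\lambda^2$ blocks gives a final value at most $C\lambda$. Doubling the level multiplies it by at most a constant, so it stays below $C_1\lambda^2$. ∎

Observe that an epoch of level $n_*$ has average loss $O(1/n_*)$. Since $n_*$ is unknown, the level must be selected from the data.

## 3 Selection of the step size

We raise the level until the residuals object. Restarting when a test fails is a familiar device [2], as is testing at randomly chosen scales [18]. Here all the tests read the same register $y_t$, so they need very little memory of their own.

The predictor keeps a *cap* on the level, initially $n_{\max}$. It starts at level $\lambda^2$ with $P=0$ and obeys the following rules.

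1. At the start of an epoch of level $n$, draw a *probe* $\hat m$ uniformly among the powers of two in $[\lambda,n]$. Run the $n$-meter, the $\hat m$-meter and all the $m_j$-meters.
2. Raise an alarm as soon as one of these $m$-meters exceeds $\lambda^2\sqrt m$ in the norm $|\cdot|_\infty$.
3. Over each $\lambda^2\hat m$-interval, add up $\lfloor|\tilde Y_{\hat m}(I)|^2/\hat m\rfloor$ for the $\hat m$-intervals $I$ it contains. Raise an alarm if the sum exceeds $\tau\lambda^2$, where $\tau$ is a large constant.
4. After an alarm, halve the cap, unless it equals $\lambda^2$. Predict $0$ until the next $\lambda^4$-interval begins, then restart at level $\lambda^2$ with $P=0$.
5. If an epoch of level $n$ ends without alarm at a multiple of $2\lambda^2n$, and $2n$ does not exceed the cap, double the level.

**Theorem 1** *Fix $d,B,\delta,\sigma_\pm,\nu$. There are constants $R,\tau,C$, depending only on these, with the following properties. For large $T$, the predictor above has at most $T^{\kappa(B)}(\log T)^C$ states. It performs at most $C$ elementary operations and random draws per observation. For every $\beta\in(0,B]$ and $L>0$, and all $T$ beyond a threshold depending also on $\beta$ and $L$,*
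$$\sup_{\mathcal C(\beta,L)}R_T\le C\max(1,L)^{2/(2\beta+1)}\,T^{-2\beta/(2\beta+1)}.$$

The proof uses the following lemma. Call the $n_*$-intervals *cells*, and set $G(I)=\sum_{t\in I}\underline X_{t-1}\underline X_{t-1}'e_t$.

**Lemma 2** *There is a constant $c_1$, a negative power of two, with the following property. Assume Lemma 1(a) and $n>n_*$. Let $I$ be an interval within a cell, with $|I|\ge\lambda$ and $h=\max_I|e_t|\ge n_*^{-1/2}/c_1$. Then $I$ contains an interval $I_0$ of length at least $2c_1|I|$ such that*
$$|G(J)|\ge c_0|J|h/2\quad\text{for every interval }J\subset I_0\text{ with }|J|\ge\lambda .$$

*Proof.* The cell lies within one block. By (7), $e_t$ is within $c_1h$ of a polynomial $p$ of degree at most $k$, and $|p|\le2h$ on $I$. Equivalence of norms gives $|p(t)-p(r)|\le Ch|t-r|/|I|$ on $I$. Let $I_0$ consist of $\lceil2c_1|I|\rceil$ consecutive points of $I$, including a point $t^*$ where $|e_{t^*}|=h$. Then $|e_t-e_{t^*}|\le Cc_1h$ on $I_0$. Thus $|G(J)|\ge|\Gamma(J)e_{t^*}|-Cc_1|J|h\ge(c_0-Cc_1)|J|h$. Take $c_1$ small. ∎

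*Proof of Theorem 1.*

**Step 1: memory and operations.** We have $n^{1/2}(n/T)^i\le T^{(B-i)/(2B+1)}$ for $n\le n_{\max}$. At a given time and level, the rounded polynomial therefore takes at most
$$\prod_{i=0}^k\big(3\lambda T^{(B-i)/(2B+1)}\big)^d$$
values. Until an alarm, (3) and rule 2 for the $m_0$-meter give $|y_t|\le\lambda(\lambda^2+1)\sqrt{m_0}\le2\lambda^3T^{B/(2B+1)}$.

Each of the boundedly many meters takes at most $(2\lambda^3+1)^d$ values. The current signs, the sum in rule 3, the level, the cap, the probe and a waiting flag take $(\log T)^{O(1)}$ values together. The product of these counts is at most $T^{\kappa(B)}(\log T)^C$. The projection is a quadratic program on a box of fixed dimension, so the number of operations is bounded.

**Step 2: completed epochs.** Attach independent signs, rounding variables and a probe to every potential epoch of every level. If an epoch is actually started, define its *completion* by running Section 2 to its end and ignoring alarms. The completion agrees with the real run up to the first alarm.

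Whether an epoch is started does not depend on its own probe, and neither does its completion. Let $\Omega$ be the overwhelming event on which the bounds of Lemma 1 hold for all completions.

**Step 3: levels $n\le n_*$.** Work on $\Omega$. An epoch of level at most $n_*$ either starts from $P=0$ at level $\lambda^2$, or follows another such epoch. By induction, Proposition 1 applies to all of them.

By (3), (5), (8) and Lemma 1(b), every $m$-meter stays below $C\lambda\sqrt m<\lambda^2\sqrt m$. The same bounds show that the sum in rule 3 is at most
$$C\lambda^2+C\sum_I\hat m\max_I|e_t|^2\le C\lambda^2 .$$
Take $\tau$ to be this last constant. Then no alarm occurs at these levels.

Consequently the cap never falls below $n_*$, and there are at most $\log_2T$ alarms. Between two alarms, each level below $n_*$ is used for at most two epochs. There are at most $T_1/(\lambda^2n_*)$ epochs of level $n_*$. By (5) and (8), each of these epochs has total loss at most $C\lambda^2$. Each alarm time, together with the wait that follows it, costs at most $C\lambda^4$. All these contributions add up to at most $CT/n_*$.

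**Step 4: short bursts of error at levels $n>n_*$.** We claim that, after removing a negligible part of $\Omega$,
$$|I|\max_I|e_t|^2\le\rho^2\tag{10}$$
for every interval $I$ within a cell of a started epoch of level $n>n_*$, provided the epoch has had no alarm up to the end of $I$.

Fix $I$. Condition on data satisfying Lemma 1(a) and on the randomness preceding the block that contains $I$. This determines $e_t$ on $I$. Suppose that (10) fails. Since $|e_t|\le C$, we have $|I|\ge c\rho^2$. Also $|I|\le n$. Hence one of the scales $m=m_j$ satisfies
$$\frac{c_1|I|}{\lambda\rho}<m\le\frac{c_1|I|}\lambda .$$
Lemma 2 provides $\lambda$ distinct $m$-intervals $J\subset I$ with
$$|G(J)|_\infty\ge cm\rho/\sqrt{|I|}\ge c\sqrt m\sqrt{\rho/\lambda}.$$

Condition also on the signs of the other scales. Since $z_t$ is constant on $J$, we have $|Z(J)|_\infty=|(w_J^m)'G(J)+x_J|$, where $x_J$ is now a fixed number. Flip the coordinate of $w_J^m$ at which $|G(J)|_\infty$ is attained. At least one of the two choices gives $|Z(J)|_\infty\ge|G(J)|_\infty$.

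The vectors $w_J^m$ are independent. So, with probability at least $1-2^{-\lambda}$, this inequality holds for some $J$. Since $\rho$ is of the order of a power of $T$, (3) and Lemma 1(b) then force an alarm by the end of $J$. A union bound over epochs and intervals proves the claim.

For each cell $\mathsf c$ of each completion of level above $n_*$, put
$$\alpha_{\mathsf c}=\min\big(n_*\max_{\mathsf c}|e_t|^2,\ \rho^2\big).$$
On $\Omega$, (5) and (10) bound by $C\alpha_{\mathsf c}$ the loss actually incurred in that cell before an alarm. The number of such cells is at most $(T_1+\lambda^2n_{\max}\log_2T)/n_*\le2T/n_*$ on $\Omega$.

**Step 5: sustained error at levels $n>n_*$.** Put $m_*=c_1n_*$ and
$$\gamma_{\mathsf c}=\min\Big(\sum_{I\subset\mathsf c}|Z(I)|^2/m_*,\ \rho^2\Big),$$
where the sum runs over $m_*$-intervals.

Condition on data satisfying Lemma 1(a) and on the randomness preceding the block. Suppose that $h=\max_{\mathsf c}|e_t|\ge n_*^{-1/2}/c_1$. Lemma 2 gives an $m_*$-interval $I\subset\mathsf c$ with $|G(I)|\ge cm_*h$. The conditional mean of $Z(I)$ is $G(I)$, and $|Z(I)|\le Cm_*h$ by (5). Thus $|Z(I)|\ge cm_*h$ with conditional probability at least $c$. If $h$ is smaller, then $\alpha_{\mathsf c}\le C$. In both cases,
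$$\alpha_{\mathsf c}\le C\big(1+\mathbb E[\gamma_{\mathsf c}\mid\text{data, randomness preceding the block}]\big).\tag{11}$$

Call a started epoch of level above $n_*$ *bad* if the average of $\gamma_{\mathsf c}$ over the cells of its completion exceeds a large constant $\tau_1$. In a bad epoch, some $\lambda^2m_*$-interval has $\sum_I|Z(I)|^2/m_*>c_1\tau_1\lambda^2$. Choose $\tau_1$ large compared with $\tau$. By (3) and Lemma 1(b), on $\Omega$ every bad epoch with probe $m_*$ has an alarm.

The probe equals $m_*$ with probability at least $1/\log_2T$, independently of the epoch being started and bad. Therefore
$$\mathbb E\,\#\{\text{bad epochs}\}\le\log_2T\,\big(\log_2T+T_1\mathbb P(\Omega^c)\big)\le C\lambda .$$
A bad epoch contributes at most $\rho^2\lambda^2n_{\max}/n_*\le\lambda^2T/(\rho n_*)$ to $\sum\gamma_{\mathsf c}$. On $\Omega$, the other epochs contribute at most $2\tau_1T/n_*$ in total. Off $\Omega$, the sum is bounded by a power of $T$. Since $\lambda^3=o(\rho)$, we obtain $\mathbb E\sum_{\mathsf c}(1+\gamma_{\mathsf c})\le CT/n_*$.

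By (11) and Steps 3 and 4, the expected total loss on $\Omega$ is at most $CT/n_*$. The loss at time $t$ is always at most $C|\underline X_{t-1}|^2$, so the contribution of $\Omega^c$ is negligible by the Cauchy–Schwarz inequality. We conclude with (6). ∎

## 4 Lower bound on the memory

**Theorem 2** *Suppose that the $\xi_t$ are Gaussian, and let $\beta,L>0$. There are positive constants $c,C,T_0$, depending only on $\beta,L,d,\delta,\sigma_+$, with the following property. For $T\ge T_0$ and $A\ge1$, every $S$-state predictor such that*
$$\sup_{\mathcal C(\beta,L)}R_T\le A\,T^{-2\beta/(2\beta+1)}$$
*satisfies $S\ge cA^{-C}\,T^{\kappa(\beta)}$.*

Thus, for Gaussian innovations, the predictor of Theorem 1 uses only $O(\log\log T)$ bits more than any rate-optimal predictor that knows $\beta=B$. A budget of $s\log_2T$ bits with $s<\kappa(\beta)$ loses a power of $T$ in the risk. Since $\kappa$ is unbounded, no predictor with $O(\log T)$ bits is rate-optimal for all $\beta>0$. We do not determine the exact power lost below the threshold.

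The proof rests on a lemma about the cost of repeatedly compressing a posterior mean. Measuring the progress of a finite-state test geometrically is in the spirit of [5]. The proof below adapts the contact-set argument of Alexandrov, Bakelman and Pucci (see [6]).

**Lemma 3** *Let $\mu_i,\mu_i^+$, $0\le i<p$, be random variables in $[-1,1]$, with $\mu_0$ constant. Suppose that $\mathbb E[\mu_i^+\mid\mu_i]=\mu_i$, and that $\mu_{i+1}$ is a conditional expectation of $\mu_i^+$. Put $\Delta_i=\mu_i^+-\mu_i$. For any finite sets $\mathcal Z_i\subset\mathbb R$ and any $K,r>0$,*
$$\max_i\mathbb E(\mu_i^+)^2\le\mu_0^2+\frac1K+\sum_{i<p}\Big(8Kr^3|\mathcal Z_i|+\mathbb E\big[\Delta_i^2;\ |\Delta_i|>r\text{ or }\mu_i\notin\mathcal Z_i\big]\Big).$$

*Proof.* For a random variable $\mu$ in $[-1,1]$, define
$$\Phi_\mu(y)=\mathbb E|\mu-y|,\qquad\Psi(\mu)=\int_{-1}^1\max_{y\in\mathbb R}\Big(\Phi_\mu(y)-\frac K2(y-x)^2\Big)dx .$$
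The function $\Phi_\mu$ is convex and $1$-Lipschitz, and its integral over $[-1,1]$ is $1+\mathbb E\mu^2$. Hence $0\le\Psi(\mu)-1-\mathbb E\mu^2\le1/K$. By Jensen's inequality, $\Psi(\mu_{i+1})\le\Psi(\mu_i^+)$. It remains to bound $\Psi(\mu_i^+)-\Psi(\mu_i)$, and we drop the index $i$.

Let $y(x)$ be the smallest maximizer in the definition of $\Psi(\mu^+)$. Comparing the optimality inequalities at two points shows that $y(\cdot)$ is nondecreasing. At $y(x)$, the convex function $\Phi_{\mu^+}$ is touched from above by a parabola. It is therefore differentiable there, with derivative $K(y(x)-x)$. By convexity, $y(x)-x$ is nondecreasing. So $y(\cdot)$ expands distances, and the image of Lebesgue measure under $y(\cdot)$ is dominated by Lebesgue measure.

The touching parabola also bounds second differences. At $y=y(x)$,
$$2r\,\mathbb P(|\mu^+-y|\le r)\le\Phi_{\mu^+}(y+2r)+\Phi_{\mu^+}(y-2r)-2\Phi_{\mu^+}(y)\le4Kr^2.\tag{12}$$

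Set $\chi(y)=|\mu^+-y|-|\mu-y|-\operatorname{sgn}(\mu-y)\Delta$, with $\operatorname{sgn}0=1$. This function vanishes unless $y$ lies between $\mu$ and $\mu^+$. It satisfies $0\le\chi(y)\le2|\mu^+-y|$ and $\int\chi=\Delta^2$. Also $\mathbb E\chi=\Phi_{\mu^+}-\Phi_\mu$, so
$$\Psi(\mu^+)-\Psi(\mu)\le\int_{-1}^1\mathbb E\chi(y(x))\,dx .$$

Split the expectation according to the event $\mathcal E=\{|\Delta|\le r,\ \mu\in\mathcal Z\}$. The complement contributes at most $\mathbb E[\Delta^2;\mathcal E^c]$. The function $\mathbb E[\chi(y);\mathcal E]$ vanishes outside a set of measure $2r|\mathcal Z|$. By (12), it is at most $4Kr^2$ at the points $y(x)$. Its contribution is therefore at most $8Kr^3|\mathcal Z|$. ∎

*Proof of Theorem 2.* We take $\sigma\equiv\sigma_+$ and rescale the data so that $\sigma\equiv1$. This changes $A$ by a constant factor only. In this proof, $k=\lceil\beta\rceil-1$ and $n=T^{2\beta/(2\beta+1)}$.

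**Step 1: the prior.** Let $\varphi$ be smooth and supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/4,3/4]$. Let $C_\varphi$ bound the $\beta$-Hölder seminorm of every sum $\sum_b\pm\varphi(\cdot-b)$. Let $\varepsilon>0$ be a small constant, to be fixed at the end; until then, $c$ and $C$ do not depend on it. Define
$$a^2=\frac{20A}n,\quad N_0=T\Big(\frac{C_\varphi a}L\Big)^{1/\beta},\quad D=\max(1,2N_0a^2),\quad\ell=\Big\lceil\frac D\varepsilon\Big\rceil,\quad q=\Big\lfloor\frac{\varepsilon^2n}{AD^2}\Big\rfloor .$$
Then $N_0$ is a constant times $nA^{1/(2\beta)}$, and $D\le CA^{1+1/(2\beta)}$.

We may assume $A\le T^\eta$ for a small $\eta=\eta(\beta)>0$, because otherwise the conclusion is trivial with $C=\kappa(\beta)/\eta$. Let $N$ be the smallest multiple of $\ell$ that is at least $N_0$. For small $\varepsilon$ and large $T$, we then have $a\to0$, $q\to\infty$, and
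$$d\le\ell\le\min(q,N_0),\qquad qa^2\le1,\qquad Na^2\le D,\qquad\max(N,q)\le T/10 .$$

Let $P$ be an $\mathbb R^d$-valued polynomial of degree at most $k$, with independent coefficients uniform on a small fixed interval around $0$. Let the $\omega_b$ be independent uniform signs. Put
$$\theta(u)=P(u)+a\sum_{1\le b\le T/(2N)}\omega_b\,\varphi(Tu/N-b)\,(1,0,\dots,0)' .$$
Choose the interval so that $|\theta(u)|_1\le\min(L,\delta^d/2)$. Then $\theta$ belongs to the class. Moreover, any product of $j$ companion matrices of such vectors has norm at most $C2^{-j/d}$.

The Bayes risk is at most $A/n$. By fixing the values of the $U_t$, we may assume that the predictor is deterministic and still satisfies this bound.

Put $p=N/\ell$. The times $bN+i\ell$, with $1\le b\le T/(2N)$ and $0\le i<p$, are called *checkpoints*. There are at least $T/(3\ell)$ of them.

**Step 2: given $P$, few states are in use.** Let $t$ be a checkpoint. Let $\mathcal R_t(s,x,\theta)$ be the expected total loss on $(t,t+q]$ under $\theta$, starting from $M_t=s$ and $\underline X_t=x$. Let $\Pi_t(s,x)$ be the set of polynomials $P$ for which $\mathcal R_t(s,x,\theta)\le1/4$ for some choice of the signs $\omega$. We show that this set has small prior mass.

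Consider the law of the next $q$ observations generated from $(s,x)$ by $X_r=\hat X_r+\xi_r$. The Kullback divergence of the law under $\theta$ from this law is $\mathcal R_t/2$. Suppose that $\theta$ and $\tilde\theta$ both have $\mathcal R_t\le1/4$. By Pinsker's inequality, their laws are within total variation distance $1/2$, so their Hellinger affinity is at least $1/2$. This affinity equals
$$\mathbb E_{(\theta+\tilde\theta)/2}\exp\Big(-\frac18\sum_{r=t+1}^{t+q}\big((\theta_r-\tilde\theta_r)'\underline X_{r-1}\big)^2\Big).$$

A Gaussian variable $Y$ of variance $v$ satisfies $\mathbb Ee^{-Y^2/8}\le(1+v/4)^{-1/2}$, whatever its mean. Keep only the terms with $r>t+d$ in one residue class modulo $d$, and condition successively using (2). For the best residue class, this bounds the affinity by $\exp(-c\sum_{r=t+d+1}^{t+q}|\theta_r-\tilde\theta_r|^2)$.

The last sum is therefore at most $C$. Since $qa^2\le1$, the same holds for the polynomial parts $P$ and $\tilde P$. By equivalence of norms,
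$$(q/T)^i\,|(P-\tilde P)^{(i)}(t/T)|\le Cq^{-1/2},\qquad0\le i\le k .$$
The vector of these derivatives is a triangular linear function of the coefficients, with determinant independent of $t$. It thus has a uniformly bounded prior density. Hence $\Pi_t(s,x)$ has prior mass at most $C/H$, where
$$H=\prod_{i=0}^k\big(q^{1/2}(q/T)^i\big)^d .$$

Define $\mathcal A_t=\{s:P\in\Pi_t(s,\underline X_t)\}$. Given $\theta$, the density of $\underline X_t$ is at most $Ce^{-c|x|^2}$. Summing over $s$ and using Fubini's theorem,
$$\mathbb E|\mathcal A_t|\le CS/H.\tag{13}$$

If $M_t\notin\mathcal A_t$, then $\mathcal R_t(M_t,\underline X_t,\theta)>1/4$. Each time belongs to at most $2q/\ell$ of the windows $(t,t+q]$. The bound on the Bayes risk and Markov's inequality thus give
$$\text{average over checkpoints of }\mathbb P(M_t\notin\mathcal A_t)\le24Aq/n\le24\varepsilon^2/D^2.\tag{14}$$

**Step 3: removing the dependence.** Fix $b$. Write $t_i=bN+i\ell$ and $\mathcal B_i=(X_t)_{t_i<t\le t_{i+1}}$. Let $\mathcal G$ be generated by $P$, the signs other than $\omega_b$, the data up to $t_0$, and the vectors $\underline X_{t_1},\dots,\underline X_{t_p}$. Put
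$$\mu_i=\mathbb E[\omega_b\mid\mathcal G,M_{t_i}],\qquad\mu_i^+=\mathbb E[\omega_b\mid\mathcal G,M_{t_i},\mathcal B_i].$$
The state $M_{t_0}$ is $\mathcal G$-measurable, and $M_{t_{i+1}}$ is a function of $M_{t_i}$, $\underline X_{t_i}$ and $\mathcal B_i$. So the hypotheses of Lemma 3 hold conditionally on $\mathcal G$. We now bound $\mu_0$ and the increments $\Delta_i$.

Let $\mathcal L_i$ be the log-likelihood ratio of $\mathcal B_i$ for $\omega_b=1$ against $\omega_b=-1$, given $P$ and $\underline X_{t_i}$. Let $\mathcal L_i^0$ be the corresponding ratio for $\underline X_{t_{i+1}}$ alone. With $\varphi_t=\varphi((t-1)/N-b)$,
$$\mathcal L_i=\sum_{t_i<t\le t_{i+1}}\big(2a\varphi_tX_{t-1}\xi_t+2\omega_ba^2\varphi_t^2X_{t-1}^2\big).$$
Burkholder's inequality and $a^2\ell\le1$ give $\|\mathcal L_i\|_4\le Ca\sqrt\ell$.

Given $\underline X_{t_i}=x$ and $\omega_b=\pm1$, the vector $\underline X_{t_{i+1}}$ has law $\mathcal N(E_\pm x,\Sigma_\pm)$, with $\|E_\pm\|\le C$ and $c\,\mathrm{Id}\le\Sigma_\pm\le C\,\mathrm{Id}$. By telescoping, products of $j$ consecutive companion matrices under the two hypotheses differ by at most $Caj2^{-j/d}$. Hence $\|E_+-E_-\|+\|\Sigma_+-\Sigma_-\|\le Ca$, uniformly in $\ell$. It follows that
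$$|\mathcal L_i^0|\le Ca\big(1+|\underline X_{t_i}|^2+|\underline X_{t_{i+1}}|^2\big).$$
Both Kullback divergences between the two Gaussian laws are at most $Ca^2(1+|x|^2)$. Thus $\|\mathcal L_i^0\|_4\le Ca$ and $\mathbb E[\omega_b\mathcal L_i^0]\le Ca^2$.

Put $\mathcal L^0=\sum_i\mathcal L_i^0$. Bayes' formula gives $\mu_0=\tanh(\mathcal L^0/2)$, so
$$\mathbb E\mu_0^2\le\tfrac12\mathbb E[\mu_0\mathcal L^0]=\tfrac12\mathbb E[\omega_b\mathcal L^0]\le Cpa^2\le C\varepsilon.\tag{15}$$

By the Markov property, the $\mathcal B_i$ are independent given $\mathcal G$ and $\omega_b$. In particular $\mathcal B_i$ is conditionally independent of $M_{t_i}$. Observing $\mathcal B_i$ therefore adds exactly $\mathcal L_i-\mathcal L_i^0$ to the posterior log-odds. Writing $\varsigma=a\sqrt\ell$, we obtain
$$\|\Delta_i\|_4\le C\varsigma,\qquad p\varsigma^2\le D.\tag{16}$$

**Step 4: conclusion.** Let $\Xi$ be the average of $\mathbb E(\mu_i^+)^2$ over all checkpoints.

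For $t_i<t\le t_{i+1}$, the variables $\hat X_t$, $\underline X_{t-1}$ and $P$ are determined by $(\mathcal G,M_{t_i},\mathcal B_i)$. The expected loss at time $t$ is therefore at least
$$a^2\varphi_t^2\,\mathbb E\big[X_{t-1}^2(1-(\mu_i^+)^2)\big].$$
We have $\mathbb EX_{t-1}^2\ge1$ and $\mathbb EX_{t-1}^4\le C$. Also $\varphi_t=1$ for at least $T/9$ values of $t$ in total. Summing over $t$ and using the Cauchy–Schwarz inequality gives $A/n\ge a^2(1/9-C\sqrt\Xi)$. Since $a^2=20A/n$, this forces $\Xi\ge c$.

For an upper bound on $\Xi$, apply Lemma 3 conditionally on $\mathcal G$. The set $\mathcal A_{t_i}$ is $\mathcal G$-measurable, and we let $\mathcal Z_i$ be the set of values that $\mu_i$ takes on the states in $\mathcal A_{t_i}$. By (16),
$$\mathbb E[\Delta_i^2;\ |\Delta_i|>r]\le C\varsigma^4/r^2,\qquad\mathbb E[\Delta_i^2;\ \mu_i\notin\mathcal Z_i]\le C\varsigma^2\,\mathbb P(M_{t_i}\notin\mathcal A_{t_i})^{1/2}.$$
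Average over $b$, and use (13), (14), (15) and Jensen's inequality. This gives
$$\Xi\le C\varepsilon+\frac1K+CKpr^3\frac SH+\frac{CD\varsigma^2}{r^2}.$$

Take $K=1/\varepsilon$ and $r^2=D\varsigma^2/\varepsilon$. Since $\varsigma\le a\sqrt{2D/\varepsilon}$,
$$c\le\Xi\le C\varepsilon+C\varepsilon^{-3}D^3\,aS/H .$$
Fix $\varepsilon$ small enough that $C\varepsilon\le c/2$. Then
$$S\ge\frac{cH}{aD^3}\ge cA^{-C}\,n^{1/2}\prod_{i=0}^k\big(n^{1/2}(n/T)^i\big)^d=cA^{-C}\,T^{\kappa(\beta)}.\qquad∎$$
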